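# The Price of Unknown Fragility: Lower Bounds for Robust Satisficing Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the regret guarantees of robust satisficing (RS) can be improved in Gaussian process bandits under adversarial attacks. Saday, Yıldırım and Tekin proved the same bound, $\tilde O(\gamma_T\sqrt T)$, for their two formulations RS-1 and RS-2. Without attacks, such a bound can be lowered to $\tilde O(\sqrt{\gamma_TT})$ whenever there are polynomially many actions. We show that this is impossible for RS-1 and its generalization RS-G. With $K$ candidate actions and a linear kernel in dimension $m\le K$, the minimax RS regret over long horizons is $\sqrt{T\min\{K,m^2\}}$ up to logarithms. Even if the entire domain has quasi-polynomial size, the regret can be $\tilde\Omega(\gamma_T^{2/3}\sqrt T)$. In contrast, we attain $\tilde O(\sqrt{\gamma_TT})$ for RS-2 on such domains, and for RS-1 as soon as the optimal fragility is known. Not knowing this one number therefore costs a factor of about $\sqrt{\gamma_T}$.

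## 1 Introduction

Gaussian process (GP) bandits model the sequential optimization of an unknown function from noisy evaluations. Their difficulty is measured by the maximum information gain $\gamma_T$. The usual analysis of optimistic algorithms gives regret $\tilde O(\gamma_T\sqrt T)$. On domains of polynomial size, other algorithms achieve $\tilde O(\sqrt{\gamma_TT})$ [2], which is optimal up to logarithms [3].

Saday, Yıldırım and Tekin [1] consider an adversary who moves each action before it is evaluated. The learner aims at a threshold $\tau$. Under RS-1 it may fall short in proportion to the attack budget, at the best achievable rate, which is called the optimal *fragility*. Under RS-2 it must meet the threshold, and the budget is assumed small enough to allow this. For both goals, [1] gives optimistic algorithms with regret $\tilde O(\gamma_T\sqrt T)$. One might expect that a factor $\sqrt{\gamma_T}$ can again be removed. We show that the answer depends on the formulation.

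**Related Works.** The lower bound in [1] concerns an additive term in the lenient regret and leaves the dependence on $\gamma_T$ open. Ma, Chen and Scarlett [4] reach $\tilde O(\sqrt{\gamma_TT})$ for robust optimization when the learner chooses the perturbations itself. The classical $\Omega(m\sqrt T)$ bound for linear bandits [5] needs exponentially many actions.

Adaptive designs are known to bias least squares [6]. Closest to our work, Jin [7] shows that linear contextual bandits with adaptively chosen menus of polynomial size have minimax regret $\tilde\Theta(m^{3/4}\sqrt T)$. There the menu and the best action change in every round. Here both are fixed, and the exponent of $m$ nevertheless rises to $1$.

Our upper bounds combine known tools: the variance term of exponential weights [8], the Widrow–Hoff inequality [9], the decoupling argument for Thompson sampling [10], an identity for kernel ridge regression [11], and defensive forecasting [12].

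**Contributions.** The table gives worst-case rates with logarithmic factors omitted.

| Setting | Bound of [1] | This paper |
|---|---|---|
| RS-1 or RS-G, polynomially many candidate actions | $\gamma_T\sqrt T$ | lower bound $\gamma_T\sqrt T$ |
| RS-1 or RS-G, quasi-polynomial domain | $\gamma_T\sqrt T$ | lower bound $\gamma_T^{2/3}\sqrt T$ |
| Either of these, optimal fragility known | $\gamma_T\sqrt T$ | upper bound $\sqrt{\gamma_TT}$ |
| RS-2, quasi-polynomial domain | $\gamma_T\sqrt T$ | upper bound $\sqrt{\gamma_TT}$ |

## 2 Problem Formulation

Let $\mathcal X\subset\mathbb R^m$ be compact, and let $k$ be a continuous kernel with $k(x,x)\le1$ and RKHS $\mathcal H$. Write $\phi(x)=k(x,\cdot)$ and $d(x,x')=\|\phi(x)-\phi(x')\|$. The unknown $f\in\mathcal H$ satisfies $\|f\|\le B$.

In round $t\le T$ the learner selects $\tilde x_t\in\mathcal X$. The adversary knows $f$, the history and $\tilde x_t$, and selects $x_t\in\mathcal X$ with $d(\tilde x_t,x_t)\le\epsilon_t$. The learner does not know the budget $\epsilon_t$ when it acts. It observes $x_t$ and $y_t=f(x_t)+\eta_t$, where $\eta_t$ is conditionally $R$-subGaussian.

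### 2.1 Robust Satisficing

For $p\ge1$, the $p$-fragility of an action $a$ is
$$\kappa_{\tau,p}(a)=\inf\{\kappa\ge0:\ f(x)\ge\tau-[\kappa\, d(a,x)]^p\ \text{ for all }x\in\mathcal X\}.$$
Given a known set $\mathcal A\subseteq\mathcal X$ of $K$ *candidate actions*, let $\kappa_{\tau,p}=\min_{a\in\mathcal A}\kappa_{\tau,p}(a)$, which we assume finite. This is the RS-G objective, and $p=1$ is RS-1. For RS-2 we take $\mathcal X$ finite. The *critical radius* $\epsilon_\tau$ is the largest distance $r=d(a,x')$ with $a,x'\in\mathcal X$ such that $f\ge\tau$ on $\{x:d(a,x)\le r\}$.

**Remark 2.1.** In [1], $\mathcal A=\mathcal X$. A smaller $\mathcal A$ only weakens the benchmark, because the learner may still play anywhere. Our lower bounds therefore apply to the regret of [1]. The algorithms of [1] for RS-1 and RS-G keep their RS regret bounds, with the same proof, when they minimize over $\mathcal A$.

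### 2.2 GP Regression

Let $\mu_t$ and $\sigma_t^2$ be the GP posterior mean and variance after $t$ rounds, with unit likelihood variance. Let $\gamma_T=\max_{x_1,\dots,x_T}\frac12\log\det(I+\boldsymbol K_T)$, where $\boldsymbol K_T$ is the kernel matrix. For every sequence of points,
$$\sum_{t\le T}\log\big(1+\sigma_{t-1}^2(x_t)\big)\le2\gamma_T.\tag{1}$$
For the linear kernel on the unit ball of $\mathbb R^m$, the metric $d$ is Euclidean and $\gamma_T\le\frac m2\log(1+T)$.

### 2.3 Regret Measures

The lenient regret and the RS-G regret are
$$R^l_T=\sum_{t\le T}(\tau-f(x_t))^+,\qquad R^{rs\text{-}g}_T=\sum_{t\le T}\big(\tau-[\kappa_{\tau,p}\epsilon_t]^p-f(x_t)\big)^+ .$$
The RS regret $R^{rs}_T$ is the case $p=1$. Throughout, $C$ denotes a universal constant.

## 3 Algorithms and Theoretical Results

**Lower bounds.** Our main result is the following.

**Theorem 3.1.** *Let $n$ be a sufficiently large power of $16$ and let $T\ge n^8$. Take the linear kernel, $B=1$, $\tau=0$ and standard Gaussian noise. There are a compact subset $\mathcal X$ of the unit ball of $\mathbb R^m$ and a set $\mathcal A$ of $n+1$ candidates with the following property. For every algorithm there are a function $f$ and an adversary such that*
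$$\mathbb E R^{rs\text{-}g}_T\ \ge\ \frac{\sqrt{nT}}{25\log_2n}\qquad\text{for all }p\ge1 .$$
*The domain can be chosen to satisfy either of the following.*

*(a) $m\le C\sqrt n\log^8n$. The regret is then $\tilde\Omega(\gamma_T\sqrt T)$.*

*(b) $m\le Cn^{3/4}\log^7n$ and $\log|\mathcal X|\le C\log^3n$. The regret is then $\tilde\Omega(\gamma_T^{2/3}\sqrt T)$.*

The budgets in the proof are independent random variables whose laws are known to the learner. Each may even be revealed after its round.

**Exponential weights.** Both of our algorithms average forecasts $u_{t,i}\in[-B,B]$ of $f(x_t)$ with weights
$$P_{t,i}\propto\exp\Big(-\lambda\sum_{s<t}(y_s-u_{s,i})^2\Big),\qquad\lambda=\frac1{72(B^2+R^2)}.\tag{2}$$
The *GP forecast* is $\mu_{t-1}(x_t)$ clipped to $[-B,B]$.

**Algorithm for RS-2 and for known fragility.** A *hypothesis* $i$ consists of an action $a_i$ and a closed convex set $C_i\subseteq\{h\in\mathcal H:\|h\|\le B\}$. We use one of two lists, omitting hypotheses whose sets are empty.

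- For RS-2, there is one hypothesis for each $a\in\mathcal X$ and each radius $r\in\{d(a,x):x\in\mathcal X\}$. It requires $h\ge\tau$ within distance $r$ of $a$.
- For known $\kappa_{\tau,p}$, there is one for each $a\in\mathcal A$. It requires $h(x)\ge\tau-[\kappa_{\tau,p}d(a,x)]^p$ for all $x$.

> **Algorithm 1.** Let $\Pi_i$ be the projection onto $C_i$, and set $h_{1,i}=\Pi_i(0)$. In round $t$:
> 1. Let $P_t$ be the weights (2) on the remaining hypotheses, with forecasts $h_{s,i}(x_s)$. Put $\bar h_t=\sum_iP_{t,i}h_{t,i}$.
> 2. Draw $i_t\sim P_t$, play $a_{i_t}$, and observe $(x_t,y_t)$.
> 3. Let $\hat y_t$ be the average, under a second copy of (2), of $\bar h_t(x_t)$ and the GP forecast.
> 4. Set $h_{t+1,i}=\Pi_i\big(h_{t,i}-(h_{t,i}(x_t)-\hat y_t)\phi(x_t)\big)$.
> 5. For RS-2, discard all hypotheses whose radius is below $d(\tilde x_t,x_t)$.

Step 4 trains each hypothesis on the shared forecast $\hat y_t$ instead of the noisy $y_t$. A true hypothesis then trails that forecast by only $B^2$ in total squared error, regardless of $\gamma_T$.

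**Theorem 3.2.** *For every kernel and every adversary, Algorithm 1 satisfies the following.*

*(a) If $\mathcal X$ is finite, $\tau\le\max f$ and $\epsilon_t\le\epsilon_\tau$ for all $t$, then $\mathbb ER^l_T\le C(B+R)\sqrt{T(\gamma_T+1)\log(2|\mathcal X|)}$.*

*(b) If $\kappa_{\tau,p}$ is known, then for arbitrary budgets $\mathbb ER^{rs\text{-}g}_T\le C(B+R)\sqrt{T(\gamma_T+1)\log(2K)}$.*

The conditions on $\tau$ and $\epsilon_t$ in (a) are those of [1].

**Algorithm for RS-1 with few candidates.** Consider the pairs $(a,\kappa)\in\mathcal A\times\{0,B/T,\dots,B\}$, and write $\ell_{a,\kappa}(x)=\tau-\kappa d(a,x)$. Put $N=K(T+1)+1$ and $\Lambda=2\lambda^{-1}\log(NT)+8R^2\log T$.

> **Algorithm 2.** Let $S_t(a,\kappa)=\sum_{s\le t}[(\ell_{a,\kappa}(x_s)-\hat y_s)^+]^2$. In round $t$:
> 1. Among the pairs with $S_{t-1}(a,\kappa)\le\Lambda$, take one with the smallest $\kappa$ and play its action. If there is none, play arbitrarily.
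> 2. Choose $\hat y_t\in[-B,B]$ equal to the average, under (2), of $N$ forecasts: the GP forecast and the numbers $\max\{\hat y_t,\ell_{a,\kappa}(x_t)\}$.

The fixed point in Step 2 exists by the intermediate value theorem.

**Theorem 3.3.** *Without knowing $\kappa_{\tau,1}$, Algorithm 2 achieves $\mathbb ER^{rs}_T\le C(B+R)\sqrt{T(\gamma_T+K\log(2KT))}$.*

**Corollary 3.4.** *Let $m$ be sufficiently large, $K\ge m$, $T\ge m^{16}$ and $B=R=1$. For the linear kernel, in the worst case over domains in the unit ball of $\mathbb R^m$ with at most $K$ candidates, the minimax expected RS regret is*
$$\sqrt{T\min\{K,m^2\}}$$
*up to factors polylogarithmic in $KT$.*

## 4 Separating the RS Formulations

Algorithm 1 samples among all plausible hypotheses, so one observation counts against many of them. If the optimal fragility is unknown, this is unsafe: playing an action that is slightly too fragile is very costly when the budget turns out to be large.

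Our instance exploits this. Its candidates lie at decreasing distances from a known bad point, so the learner must test them in order. Under small budgets, each test loses about $\Delta$ per round and takes about $\Delta^{-2}$ rounds.

The difficulty is to keep $n\gg m$ successive tests from answering one another in dimension $m$. The adversary must cancel what early tests reveal about later candidates, even when the learner repeats old tests. The perturbations that do this must never lower the reward much, since they would otherwise make the good candidate fragile. We isolate these requirements in a gadget.

Write $n=4^L$, $Q=\binom L2$, $\alpha=1/(32Q)$ and $M=\lfloor T/n\rfloor$. Divide the first $nM$ rounds into *epochs* $0,\dots,n-1$ of length $M$.

**Definition 4.1.** Fix a partition of the epochs into at least $\sqrt n$ intervals of equal length, called *blocks*. A *mode* $I$ is either a block or $\emptyset$. A *relay* of dimension $D$ consists of a compact set $\mathcal W\subset\mathbb R^D$ containing $0$ and, for each mode, a random vector $\xi\in\mathbb R^D$ and a randomized rule. The rule selects $w_t\in\mathcal W$ from $\xi$ and $g_1,\dots,g_{t-1}$, where the $g_t$ are independent standard Gaussians. The *record* is the sequence $(w_t,Y_t)$, where
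$$Y_t=M^{-1/2}\big(\langle\xi,w_t\rangle-\mathbf 1\{t\in I\}\big)+g_t .$$
We require three properties.

- **(P1)** In every mode and for all $w\in\mathcal W$, we have $\|\xi\|,\|w\|\le\sqrt n/L$ and $\langle\xi,w\rangle\ge-\alpha$.
- **(P2)** In mode $\emptyset$, $\mathbb E\sum_t|\langle\xi,w_t\rangle|\le\alpha nM$.
- **(P3)** For a block $I$, let $\mathrm{tv}_I$ be the total variation distance between the laws of the record up to the end of $I$ in modes $I$ and $\emptyset$. The average of $\mathrm{tv}_I$ over blocks is at most $\alpha$.

Thus a relay can add one unit of reward during a secretly chosen block, and nothing else in its behavior shows that it has done so.

**Lemma 4.2.** *For large $n$, there is a relay of dimension $O(L^6\sqrt n)$.*

**Lemma 4.3.** *For large $n$, there is a relay of dimension $O(L^5n^{3/4})$ with $|\mathcal W|\le n^2$.*

The first relay normally plays a posterior sample of its hidden vector, and plays the vector itself in the chosen block. The second hides its signal by optional stopping.

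## 5 Conclusion

The RS-1 and RS-G regret bounds of [1] are optimal up to logarithms already with about $m^2$ candidate actions. A factor of about $\sqrt{\gamma_T}$ can be removed if the optimal fragility is known, and from the RS-2 bound on domains of moderate size.

Our hard domains depend on $T$, so the lower bounds do not apply to any particular fixed kernel such as Matérn. When the whole domain has quasi-polynomial size, we place the worst-case exponent of $\gamma_T$ in $[2/3,1]$ but do not determine it.

## References

[1] A. Saday, Y. C. Yıldırım, C. Tekin. Robust satisficing Gaussian process bandits under adversarial attacks. NeurIPS 2025.

[2] M. Valko, N. Korda, R. Munos, I. Flaounas, N. Cristianini. Finite-time analysis of kernelised contextual bandits. UAI 2013.

[3] C. Ma, J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.

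[4] C. Ma, K. Chen, J. Scarlett. Batched kernelized bandits: refinements and extensions. arXiv:2603.12627.

[5] V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT 2008.

[6] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT 2023.

[7] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

[8] D. van der Hoeven, N. Zhivotovskiy, N. Cesa-Bianchi. A regret-variance trade-off in online learning. NeurIPS 2022.

[9] N. Cesa-Bianchi, P. Long, M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. IEEE Transactions on Neural Networks, 1996.

[10] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.

[11] F. Zhdanov, Y. Kalnishkan. An identity for kernel ridge regression. Theoretical Computer Science, 2013.

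[12] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS 2005.

## Appendix A: Proofs

Symbols introduced in a subsection are local to it. In A.1–A.3, $n$ is sufficiently large and $\mathbf e_k$ denotes a standard basis vector. We use the fact that there are $N$ unit vectors in dimension $O(\chi^{-2}\log N)$ with pairwise inner products in $[-\chi,\chi]$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

### A.1 Proof of Lemma 4.2

Let $q=4/\alpha$ and $J=q^2\sqrt n$. For $z\in[q]^J$, let $\iota(z)\in\{0,1\}^{qJ}$ encode each symbol of $z$ by a basis vector. Draw $\omega$ uniformly from $[q]^J$ and set
$$\xi=\frac{\iota(\omega)}{\sqrt J},\qquad w(z,b)=\frac{\iota(z)-b\mathbf 1}{(1-b)\sqrt J}.$$
Let $\mathcal W$ consist of $0$ and all $w(z,b)$ with $0\le b\le2/q$. If $o(\omega,z)$ is the fraction of positions where $\omega$ and $z$ agree, then
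$$\langle\xi,w(z,b)\rangle=\frac{o(\omega,z)-b}{1-b}\in[-\alpha,1].$$
Also $\|\xi\|=1$ and $\|w(z,b)\|^2\le1+16/q$. This gives (P1).

**The rule.** In mode $\emptyset$, at the start of each block, use fresh randomness to draw $z$ from the conditional law of $\omega$ given the record so far. Let $\mathcal G_t$ be generated by the current $z$ and the record before round $t$. Put
$$b_t=\mathbb E[o(\omega,z)\mid\mathcal G_t],\qquad w_t=w(z,\min\{b_t,2/q\}).$$
Note that $w_t$ determines $z$. Mode $I$ applies the same functions of the record, except that it sets $z=\omega$ at the start of block $I$. All expectations below refer to mode $\emptyset$.

**Information about $\omega$.** Changing one symbol of $\omega$ changes the mean of each $Y_t$ by at most $2/(J\sqrt M)$. It does not change how $w_t$ is generated from the past record. The two laws of the full record $\mathcal R$ therefore have KL divergence at most $2n/J^2$. By convexity, $\mathrm I(\omega_k;\mathcal R\mid\omega_{-k})\le2n/J^2$. The symbols are independent, so
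$$\mathrm I(\omega_k;\mathcal R)\le2n/J^2,\qquad\mathrm I(\omega;\mathcal R)\le2n/J.\tag{3}$$

Let $Z_t$ be the total variation distance between the law of $\omega_k$ given $\mathcal G_t$ and the uniform law, averaged over $k$. This is a nonnegative submartingale. Pinsker's inequality and (3) give $\mathbb EZ_t\le\sqrt n/J=q^{-2}$. Since $b_t\le1/q+Z_t$, Doob's inequality yields
$$\mathbb P(b_t>2/q\text{ for some }t)\le1/q.\tag{4}$$

Put $v_t=\langle\xi,w_t\rangle$ and $V_t=\operatorname{Var}(v_t\mid\mathcal G_t)$. Given $\mathcal G_t$, the centered $Y_t$ is $\sqrt2$-subGaussian. By the Donsker–Varadhan inequality, any law whose mean differs by $s$ has divergence at least $s^2/4$ from the conditional law of $Y_t$. Hence $\mathrm I(\omega;Y_t\mid\mathcal G_t)\ge\mathbb EV_t/(4M)$. The chain rule and (3) give
$$\frac1M\sum_t\mathbb EV_t\le\frac{8n}J=\frac{8\sqrt n}{q^2}.\tag{5}$$

**(P2).** If $b_t\le2/q$, then $\mathbb E[v_t\mid\mathcal G_t]=0$. Thus $\mathbb E|v_t|\le1/q+\sqrt{\mathbb EV_t}$ by (4). By (5), the average over rounds is at most $(1+\sqrt8\,n^{-1/4})/q\le\alpha$.

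**(P3).** Given the record before block $I$, a posterior sample and $\omega$ have the same law. The two modes therefore agree in law up to and including the choice of $z$ for block $I$.

During that block, mode $I$ has $v_t=1$ and so $Y_t=g_t$. In mode $\emptyset$, as long as $b_t\le2/q$, the conditional law of $Y_t$ has divergence at most $V_t/(2M)$ from $N(0,1)$, by convexity. Stop both records just before the first $Y_t$ with $b_t>2/q$. Pinsker's inequality for the stopped records, together with (4), gives
$$\mathrm{tv}_I\le\frac1q+\Big(\sum_{t\in I}\frac{\mathbb EV_t}{4M}\Big)^{1/2}.$$
There are at least $\sqrt n$ blocks. By (5) and Jensen's inequality, the average is at most $(1+\sqrt2)/q\le\alpha$. The dimension is $qJ=O(L^6\sqrt n)$. ∎

### A.2 Proof of Lemma 4.3

Set $\pi=n^{-1/4}$, $\ell=L^2/\pi$, $J=4n\pi$ and $\chi=\pi^{3/2}/(3L^2)$. Choose a unit vector $u_I$ for each block, with pairwise inner products in $[-\chi,\chi]$, and let $u_\emptyset=0$. Draw independent *pads* $\zeta_1,\dots,\zeta_J\sim N(0,1/\ell)$. We truncate them at the end of the proof.

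In mode $I$ let $\xi=(u_I,\zeta)$. Let $\mathcal W$ consist of $0$ and the vectors $(u_{I'},\mathbf e_k)$ for blocks $I'$ and $k\le J$. The dimension is $O(L^5n^{3/4})$, and $|\mathcal W|\le1+nJ\le n^2$.

**The rule.** Throughout an epoch $e$ in block $I'$, the relay plays $(u_{I'},\mathbf e_k)$, where $k$ is the current pad. Then
$$Y_t=M^{-1/2}(\zeta_k+\chi_e)+g_t,\qquad\chi_e:=\langle u_I,u_{I'}\rangle-\mathbf 1\{I'=I\}\in[-\chi,\chi].$$
Before each epoch $e$, the current pad (initially pad $1$) undergoes a trial. Let $z=\zeta_k+\chi_{e-1}$ if it was used in the previous epoch, and $z=\zeta_k$ if it is new. Let $z'=\zeta_k+\chi_e$. Let $\varphi$ be the density of $\zeta_k$ given the record, computed as in mode $\emptyset$. Accept the pad with probability
$$\min\{1,\ (1-\pi)\varphi(z')/\varphi(z)\}.$$
On rejection, abandon it and try the next pad. If none remains, play $0$ from then on.

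In mode $\emptyset$ we have $z'=z$, so each trial accepts independently with probability $1-\pi$. Hence $\varphi$ is Gaussian. Its inverse variance $s^{-2}$ equals $\ell$ plus the pad's *age*, the number of epochs in which it has been used.

**Comparing the modes.** Each mode defines a Markov chain. Its state consists of the record, the trial outcomes and $z$. A step is one trial, followed on acceptance by an epoch and on rejection by a fresh draw of $z$. The chain stops after $n$ acceptances or $J$ rejections, hence within $2n$ steps.

Apply one step of mode $I$ to a state distributed as in mode $\emptyset$. Given the record and the trial outcomes, $z$ has density $\varphi$, and $h=z'-z$ is a constant with $|h|\le2\chi$. On acceptance, $z'$ has subdensity
$$\min\{\varphi(z'-h),\ (1-\pi)\varphi(z')\}.$$
In mode $\emptyset$ this subdensity is $(1-\pi)\varphi(z')$, and the rest of the step is the same in both modes. The total variation distance after the step is the missing mass, which is at most
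$$\mathbb P\big(hZ/s-h^2/(2s^2)<\log(1-\pi)\big),\qquad Z\sim N(0,1).$$

If the age is at most $\ell$, then $|h|/s\le2\chi\sqrt{2\ell}\le\pi/L$, and this event forces $|Z|\ge L-1$. In mode $\emptyset$, the age at a given step exceeds $\ell$ with probability at most $(1-\pi)^\ell\le e^{-L^2}$. Replacing the steps one at a time shows that the final states of the two chains differ in total variation by at most
$$2n\big(2e^{-(L-1)^2/2}+e^{-L^2}\big)=o(\alpha).$$
In mode $\emptyset$, the pads run out with probability at most $\mathbb P(\mathrm{Bin}(2n,\pi)\ge4n\pi)\le1/(2n\pi)=o(\alpha)$. So the two laws of the full record are within $o(\alpha)$.

**Truncation.** Condition the pads on $\max_k|\zeta_k|\le\alpha/2$, keeping the same rule. This moves each law by at most $2Je^{-\ell\alpha^2/8}=o(\alpha)$, so (P3) holds. Now $\langle\xi,w\rangle\ge-\chi-\alpha/2\ge-\alpha$, $\|\xi\|^2\le1+J\alpha^2\le n/L^2$ and $\|w\|^2\le2$, which gives (P1). In mode $\emptyset$ we have $|\langle\xi,w_t\rangle|\le\alpha/2$, which gives (P2). ∎

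### A.3 Proof of Theorem 3.1

Put $\Delta=(2QM)^{-1/2}\le n^{-7/2}$, $\beta=1/(40n)$ and $\epsilon_0=4n\Delta$. We construct environments $j=0,\dots,n$ on a common domain.

**Step 1: Labels and relays.** Write each $i<n$ as $i=i_02^L+\sum_{r=1}^Li_r2^{L-r}$, with $0\le i_0<\sqrt n$ and bits $i_1,\dots,i_L$. Let $i_{<r}=(i_0,\dots,i_{r-1})$. For $i,j<n$ define
$$u_i=\mathbf e_{i_0}\otimes(1,i_1-1,\dots,i_L-1),\qquad u'_j=\mathbf e_{j_0}\otimes(1,j_1,\dots,j_L),$$
and let $u'_n=0$. For $j<n$ we have $\langle u_i,u_j'\rangle=\mathbf 1\{i_0=j_0\}\big(1-\sum_{s=1}^L(1-i_s)j_s\big)$.

For each pair $1\le r<s\le L$, take an independent relay whose blocks are the sets of epochs $e$ with a common prefix $e_{<r}$. In environment $j<n$, its mode $I^{rs}$ is the block containing epoch $j$ if $j_r=j_s=1$, and $\emptyset$ otherwise. In environment $n$, all modes are $\emptyset$. Define
$$U(i,e)=\{(r,s):\ r<s,\ i_r=i_s=0,\ i_{<r}=e_{<r}\}.$$
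We claim that for every epoch $e$ and all $i\le e\le j$,
$$\langle u_i,u'_j\rangle+\sum_{(r,s)\in U(i,e)}\mathbf 1\{e\in I^{rs}\}=\mathbf 1\{i=j\}.\tag{6}$$

If $j=n$ or $i_0\ne j_0$, every term vanishes. If $i=j$, the inner product is $1$ and the sum is $0$. In the remaining case, let $r^*\ge1$ be the first position where $i$ and $j$ differ, so $i_{r^*}=0$ and $j_{r^*}=1$. Since $i\le e\le j$, the epoch $e$ shares every common prefix of $i$ and $j$. A pair therefore contributes to the sum exactly when $r=r^*$, $i_s=0$ and $j_s=1$. The sum equals $\sum_{s=1}^L(1-i_s)j_s-1$, which proves (6).

**Step 2: The domain.** Choose unit vectors $b_0,\dots,b_n$ in dimension $O(L)$ with pairwise inner products at most $1/10$. Let $\rho_i=\frac12-\frac i{20n}\in[0.45,0.5]$ and
$$a_i=\Big(\sqrt{\rho_i^2-\tfrac1{25}}\;b_i,\ 0,\ 0\Big),\qquad c=\big(0,\ \tfrac15,\ 0\big).$$
Then $d(a_i,c)=\rho_i$. For $i\ne i'$ we have $d(a_i,a_{i'})^2\ge0.9\cdot2\,(0.45^2-0.04)>0.54^2$.

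*Cluster* $n$ is $\{a_n\}$. For $i<n$, cluster $i$ consists of $a_i$ and the points
$$x(i,w)=a_i+2\sqrt n\,\Delta\,(0,0,\varphi),\qquad\varphi=\big(-\tfrac12,\ u_i,\ (w^{rs})_{r<s}\big),\quad w^{rs}\in\mathcal W^{rs}.$$
By (P1), $\|\varphi\|^2\le L+2+Qn/L^2\le n$, so each cluster has diameter at most $\epsilon_0$. Let $\mathcal X$ consist of $c$ and the clusters, and let $\mathcal A=\{a_0,\dots,a_n\}$.

With relays of dimension $D$, we have $m=O(L\sqrt n+QD)$. Lemma 4.2 gives the dimension in (a). Lemma 4.3 gives the dimension in (b), together with $|\mathcal X|\le n+2+n^{2Q+1}$.

**Step 3: The reward.** In environment $j$ let $f(x)=\langle\theta,x\rangle$, where
$$\theta=\Big(0,\ -5\beta,\ \frac{\psi}{2\sqrt n}\Big),\qquad\psi=\big(1,\ u_j',\ (\xi^{rs})_{r<s}\big).$$
As before $\|\psi\|^2\le n$, so $\|f\|\le\|\theta\|\le1$. We have $f(a_i)=0$, $f(c)=-\beta$ and
$$f(x(i,w))=\Delta\Big(-\tfrac12+\langle u_i,u'_j\rangle+\sum_{r<s}\langle\xi^{rs},w^{rs}\rangle\Big).\tag{7}$$
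By (P1), $f\ge0$ on cluster $j$. Every other point is at distance at least $\rho_j$ from $a_j$, and $f\ge-\max\{\beta,n\Delta\}=-\beta$ everywhere. Hence $\kappa_{\tau,p}^p\le\beta/\rho_j^p$, and
$$[\kappa_{\tau,p}\epsilon]^p\le\beta\epsilon/\rho_j\qquad\text{for all }p\ge1\text{ and }\epsilon\le\rho_j.\tag{8}$$

**Step 4: The adversary.** In each round of epoch $e$, an independent fair coin makes the budget *small*, equal to $\epsilon_0$, or *large*, equal to $\rho_e-1/(40n)$. Rounds after the last epoch have budget $0$ and contribute nonnegative regret. Call a round of epoch $e$ a *test* if $\tilde x_t$ lies in a cluster $i\le e$, and a *skip* otherwise.

- In a test, the adversary plays $x(i,w)$, with $w^{rs}=w_t^{rs}$ for $(r,s)\in U_t:=U(i,e)$ and $w^{rs}=0$ otherwise. Either budget allows this.
- In a skip with a large budget, it plays $c$. This is allowed because $\rho_i+\epsilon_0\le\rho_e-1/(40n)$ for $i>e$.
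- In a skip with a small budget, it plays $a_i$ if $\tilde x_t$ is in cluster $i$, and leaves $c$ unmoved.

Set $U_t=\emptyset$ in skips. The adversary couples the noise of the relays to $\eta_t$ so that
$$\eta_t=\frac1{\sqrt{2Q}}\sum_{(r,s)\in U_t}g_t^{rs}+\sqrt{1-\frac{|U_t|}{2Q}}\;g_t^0 .$$
To do so, write the right side as $\langle\nu_t,g_t\rangle$, where $\nu_t$ is a unit vector fixed before $\eta_t$ is drawn. After the round, the adversary computes $\eta_t=y_t-f(x_t)$. It sets $g_t=\nu_t\eta_t+(\mathrm{Id}-\nu_t\nu_t^\top)g'_t$, using a private standard Gaussian vector $g_t'$.

Then $g_t$ is standard Gaussian and independent of everything earlier. In particular, the $Q$ records are independent of one another, of $(g_t^0)$, of the budgets and of the learner's randomness.

**Step 5: Indistinguishability.** By (6) and (7), a test of cluster $i$ in an epoch $e\le j$ of environment $j$ returns
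$$y_t=\Delta\big(\mathbf 1\{i=j\}-\tfrac12\big)+\frac1{\sqrt{2Q}}\sum_{(r,s)\in U_t}Y^{rs}_t+\sqrt{1-\frac{|U_t|}{2Q}}\;g^0_t .$$
The point $x_t$ is determined by the action, the budget and the records. Skips behave identically in all environments.

For $j<n$, let $\mathrm{TV}_j$ be the total variation distance between the learner's histories, including budgets, up to the end of epoch $j$ in environments $j$ and $n$. We pass from one to the other in two moves.

First, replace the laws of the records by their laws in mode $\emptyset$. By (P3) and the equal lengths of the blocks, this costs at most $Q\alpha$ on average over $j$.

Second, conditionally on the records, delete the term $\Delta\mathbf 1\{i=j\}$. It occurs in at most $M$ rounds, each with fresh Gaussian noise of variance at least $1/2$. The KL divergence is thus at most $M\Delta^2=1/(2Q)$. Therefore
$$\frac1n\sum_{j<n}\mathrm{TV}_j\le\frac1{32}+\frac1{2\sqrt Q}\le\frac14.\tag{9}$$

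**Step 6: Regret.** Let $N_e$ be the number of skips in epoch $e$, and let $\mathbb E_j$ denote expectation in environment $j$.

Suppose that $\mathbb E_jN_j\ge M/4$ for some $j<n$. By (8), a skip with a large budget in epoch $j$ of environment $j$ has regret at least
$$\beta\Big(1-\frac{\epsilon_t}{\rho_j}\Big)\ge\frac1{800n^2}\ge n\Delta.$$
The coin is independent of the action, so the expected regret is at least $\Delta nM/8$.

Otherwise, (9) gives $\sum_e\mathbb E_nN_e\le nM/2$. Environment $n$ then has at least $nM/4$ tests with a small budget in expectation. Since $\beta\epsilon_0/\rho_n\le\Delta/4$, equations (7) and (8) show that each has regret at least
$$\frac\Delta4-\Delta\sum_{r<s}|\langle\xi^{rs},w_t^{rs}\rangle|.$$
By (P2), the expected regret is at least $\Delta nM(\frac1{16}-Q\alpha)=\Delta nM/32$.

Finally, $nM\ge T/2$ and $2Q\le L^2$ give
$$\frac{\Delta nM}{32}\ge\frac{\sqrt{nT/2}}{32L}\ge\frac{\sqrt{nT}}{25\log_2n}.$$
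The per-round bounds above do not depend on $p$. Hence one realization of the vectors $\xi^{rs}$, and so one fixed $f$, attains the bound for all $p$. ∎

### A.4 Two Auxiliary Lemmas

For a sequence of forecasts $u$, write $\mathcal L(u)=\mathbb E\sum_t(u_t-f(x_t))^2$.

**Lemma A.1.** *Run (2) on $N$ forecasters. Let $\bar u_t$ and $V_t$ be the mean and variance of their forecasts under $P_t$. Forecasters of total $P_t$-weight $\nu_t$ may be discarded after round $t$. Suppose that the forecasts and discards of round $t$ are determined before $\eta_t$ is drawn, and that forecaster $i$ is never discarded. Then*
$$\mathcal L(\bar u)+\mathbb E\sum_t\Big(\frac{V_t}2+\frac{\nu_t}{3\lambda}\Big)\le\mathcal L(u_i)+\frac{\log N}\lambda .$$
*Moreover, with probability at least $1-1/T$, for all $t$,*
$$D_{t,i}:=\sum_{s\le t}\big[(y_s-\bar u_s)^2-(y_s-u_{s,i})^2\big]\le\frac{\log(NT)}\lambda.$$

*Proof.* Let $W_t=\frac1N\sum_je^{\lambda D_{t,j}}$, summed over the forecasters remaining after round $t$. With $b_j=u_{t,j}-\bar u_t$, the increment of $D_{t,j}$ is $2b_j(y_t-\bar u_t)-b_j^2$. Averaging over $\eta_t$ bounds $W_t/W_{t-1}$ by $\sum_{j\text{ kept}}P_{t,j}e^{z_j}$, where
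$$z_j=2\lambda b_j(f(x_t)-\bar u_t)-\lambda(1-2\lambda R^2)b_j^2,\qquad|z_j|\le6\lambda B|b_j|\le1.$$
Use $\frac13\le e^z\le1+z+z^2$ for $|z|\le1$, and $\sum_jP_{t,j}b_j=0$. The sum is at most
$$1-\lambda(1-2\lambda R^2-36\lambda B^2)V_t-\frac{\nu_t}3\le1-\frac{\lambda V_t}2-\frac{\nu_t}3 .$$
Since $W_0=1$ and $W_t\ge e^{\lambda D_{t,i}}/N$, Jensen's inequality for $\log(W_t/W_{t-1})$ gives the first claim. The maximal inequality for the supermartingale $W_t$ gives the second. ∎

**Lemma A.2.** *The GP forecast satisfies $\mathcal L(\mu)\le2B^2+4R^2\gamma_T$. If $X$ is any random point of $\mathcal X$ and $\Sigma=\mathbb E[\phi(X)\otimes\phi(X)]$, then $\operatorname{tr}\Sigma(\Sigma+I/T)^{-1}\le4\gamma_T$.*

*Proof.* The identity of [11] states that, for every data sequence,
$$\sum_t\frac{(y_t-\mu_{t-1}(x_t))^2}{1+\sigma_{t-1}^2(x_t)}=\min_{h\in\mathcal H}\Big\{\sum_t(y_t-h(x_t))^2+\|h\|^2\Big\}.$$
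The right side is at most $\sum_t\eta_t^2+B^2$. Take expectations, and use $\sigma_{t-1}^2\le1$ and the fact that clipping reduces the error. With (1), this gives
$$\tfrac12\mathcal L(\mu)\le B^2+R^2\,\mathbb E\sum_t\frac{\sigma^2_{t-1}(x_t)}{1+\sigma_{t-1}^2(x_t)}\le B^2+2R^2\gamma_T.$$

For the second claim, use independent copies $X_1,\dots,X_T$ of $X$ as the design. The map $G\mapsto\langle v,G^{-1}v\rangle$ is convex and decreasing on positive operators. Hence $\mathbb E\sigma_{t-1}^2(X_t)\ge\operatorname{tr}\Sigma(I+T\Sigma)^{-1}$. Sum over $t$, and use $z\le2\log(1+z)$ on $[0,1]$ together with (1). ∎

### A.5 Proof of Theorem 3.2

Let $N$ be the number of hypotheses, so $N\le|\mathcal X|^2$ in (a) and $N\le K$ in (b). Some hypothesis $i^*$ has $f\in C_{i^*}$ and is never discarded. In (a), take one of radius $\epsilon_\tau$.

Write $h_t=h_{t,i^*}$. The projection does not increase the distance to $f$, so
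$$\|h_{t+1}-f\|^2\le\|h_t-f\|^2-(h_t(x_t)-f(x_t))^2+(\hat y_t-f(x_t))^2 .$$
Summing gives $\mathcal L(h)\le\mathcal L(\hat y)+B^2$. Apply Lemma A.1 to Steps 1 and 3. With $A=B^2+\lambda^{-1}\log(2N)$, we obtain
$$\mathcal L(\bar h)+\mathbb E\sum_t\Big(\frac{V_t}2+\frac{\nu_t}{3\lambda}\Big)\le\min\{\mathcal L(\bar h),\mathcal L(\mu)\}+A,$$
where $V_t$ and $\nu_t$ refer to Step 1. Consequently,
$$\mathbb E\sum_tV_t\le2A,\qquad\mathbb E\sum_t\nu_t\le3\lambda A,\qquad\mathcal L(\bar h)\le A+2B^2+4R^2\gamma_T.\tag{10}$$

Let $\mathbb E_t$ condition on everything before round $t$. Put $\Sigma=\mathbb E_t[\phi(x_t)\otimes\phi(x_t)]$ and $G=\Sigma+I/T$. However $x_t$ depends on $i_t$, the Cauchy–Schwarz inequality and Lemma A.2 give
$$\mathbb E_t\big|(h_{t,i_t}-\bar h_t)(x_t)\big|\le\Big(\sum_iP_{t,i}\|h_{t,i}-\bar h_t\|_G^2\Big)^{1/2}\big(\operatorname{tr}\Sigma G^{-1}\big)^{1/2}\le\sqrt{4\gamma_T\big(\mathbb E_tV_t+B^2/T\big)}.$$
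Summing over $t$ and using (10),
$$\mathbb E\sum_t|h_{t,i_t}(x_t)-f(x_t)|\le\sqrt{12AT\gamma_T}+\sqrt{T\mathcal L(\bar h)}\le C(B+R)\sqrt{T(\gamma_T+1)\log(2N)}.\tag{11}$$

In (b), $h_{t,i_t}(x_t)\ge\tau-[\kappa_{\tau,p}\epsilon_t]^p$, so (11) bounds the regret.

In (a), $h_{t,i_t}(x_t)\ge\tau$ unless $d(\tilde x_t,x_t)$ exceeds the radius $r_{i_t}$. In that event $\nu_t\ge F_t(r_{i_t})$, where $F_t$ is the distribution function of the radius under $P_t$. For any $z>0$, the conditional probability that $F_t(r_{i_t})\le z$ is at most $z$. The event therefore has conditional probability at most $z+\mathbb E_t\nu_t/z$.

By (10) and the best choice of $z$, it occurs in at most $2\sqrt{3\lambda AT}\le C\sqrt{T\log(2N)}$ rounds in expectation. Each such round costs at most $2B$. ∎

### A.6 Proof of Theorem 3.3

Some candidate has $f(a)\ge\tau$, and $f$ is $B$-Lipschitz for $d$. Hence $\tau\le B$ and $\kappa_{\tau,1}\le B$. Let $a^*$ be a least fragile candidate, and let $\kappa^*$ be $\kappa_{\tau,1}$ rounded up to the grid.

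Put $b_s=(\ell_{a^*,\kappa^*}(x_s)-\hat y_s)^+$ and $S_t=\sum_{s\le t}b_s^2$. Since $f\ge\ell_{a^*,\kappa^*}$, we have $b_s(f(x_s)-\hat y_s)\ge b_s^2$. Lemma A.1 therefore gives, with probability at least $1-1/T$,
$$S_t+2\sum_{s\le t}b_s\eta_s\le\lambda^{-1}\log(NT)\qquad\text{for all }t.$$
The process $\exp\big(-\sum_{s\le t}b_s\eta_s/(2R^2)-S_t/(8R^2)\big)$ is a supermartingale. So, with probability at least $1-1/T$, we have $-2\sum_{s\le t}b_s\eta_s\le S_t/2+4R^2\log T$ for all $t$.

On both events, $S_t\le\Lambda$ throughout, and the selected $\kappa$ never exceeds $\kappa^*$. Since $S_{t-1}(a,\kappa)$ is nonincreasing in $\kappa$, it follows that $S_{t-1}(\tilde x_t,\kappa^*)\le\Lambda$ in every round. Applying this at the last play of each candidate gives
$$\sum_t\big[(\ell_{\tilde x_t,\kappa^*}(x_t)-\hat y_t)^+\big]^2\le K(\Lambda+4B^2).$$

As $d\le2$, the regret of round $t$ is at most
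$$(\ell_{\tilde x_t,\kappa^*}(x_t)-\hat y_t)^++|\hat y_t-f(x_t)|+2B/T.$$
The failure events contribute at most $4B$ in expectation. Hence
$$\mathbb ER^{rs}_T\le\sqrt{TK(\Lambda+4B^2)}+\sqrt{T\mathcal L(\hat y)}+6B.$$
Lemmas A.1 and A.2 give $\mathcal L(\hat y)\le2B^2+4R^2\gamma_T+\lambda^{-1}\log N$, which completes the proof. ∎

### A.7 Proof of Corollary 3.4

For $K\ge m$, Theorem 3.3 gives $\tilde O(\sqrt{KT})$. AdveRS-1 of [1], run with failure probability $1/T$, gives $\tilde O(\gamma_T\sqrt T)=\tilde O(m\sqrt T)$.

For the lower bound, let $n$ be the largest power of $16$ with $n+1\le K$ and $C\sqrt n\log^8n\le m$, where $C\ge1$ is the constant of Theorem 3.1. Then $n\le m^2$, so $T\ge n^8$, and $n=\tilde\Omega(\min\{K,m^2\})$. Apply Theorem 3.1(a) and pad the domain with zero coordinates. ∎
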